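\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}

\begin{document}

\title{A least-squares proof of normality and consistency\\ for a family of Poissonity tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Di Noia, Marcheselli, Pisani and Pratelli showed that comparing the fitted Poisson distribution function with the empirical one at a single point gives asymptotically normal tests, consistent against a wide class of count distributions. A simpler proof of their result is given. The tangent to the Poisson distribution function, viewed as a function of the mean, is a least-squares line. Hence the statistic is asymptotically a sum of regression residuals, and one differentiation supplies both its linear part and its variance. Consistency is obtained from the law of large numbers, with no expansion. For both fixed and contiguous alternatives, a finite mean is the only moment condition needed.
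\end{abstract}

\noindent{\bf Keywords:} asymptotic normality, consistency, least squares, Poisson distribution.

\section{Introduction}
A natural way to check a Poisson model is to set the fitted cumulative distribution function (c.d.f.) against the empirical one. The process formed by their difference was studied by \cite{Henze}, and tests built on it are reviewed by \cite{GH}. \cite{DMPP} retain a single coordinate of this process, either fixed or selected from the data. Their main result (Proposition 2, with Corollaries 1 and 2) gives an explicit normal limit under the null hypothesis and consistency against the class of alternatives of \cite{MN}. In their proof, the statistic is expanded by the Delta Method under an arbitrary distribution with finite variance. The null variance is then found from a separate covariance calculation, and consistency from the boundedness in probability of the random part of the expansion. \cite{DBMPP} follow the same route for the probability of zero in other one-parameter families.

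This note starts instead from the remark that the tangent at $\mu$ to the Poisson probability of $\{0,\ldots,k\}$ is the least-squares line of $I(X\le k)$ on $X$. The covariance calculation then disappears, since the variance is given by Pythagoras' theorem. The expansion under fixed alternatives can be dropped too, and with it the assumption of finite variance. The principle behind the remark is classical: it is the score identity used in the Cram\'er--Rao inequality. Formulae for the variance removed by estimating a parameter were given by \cite{Cochran} for linear functions of observed minus expected frequencies, and by \cite{Pierce} for general statistics. None of these results is invoked below. The only limit theorems used are the Strong Law of Large Numbers, the Central Limit Theorem for i.i.d.\ random variables (r.v.s) and Slutsky's lemma.

Sections 2--4 contain the whole proof. Section 5 shows that the same argument covers contiguous alternatives.

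\section{Characterization by the probability of zero}
Throughout, $X$ has values in $\{0,1,\ldots\}$, mean $\mu\in(0,\infty)$ and generating function $\Psi_X(t)=\E[t^X]$. Write $X\in\Pi_\mu$ when $X$ is Poisson, and put
\[
\pi_j(\mu)=e^{-\mu}\frac{\mu^j}{j!},\qquad f_k(\mu)=\sum_{j=0}^k\pi_j(\mu),\qquad r_k=P(X\le k)-f_k(\mu).
\]
The class $\Delta$ of \cite{MN} consists of the distributions for which $\Psi_X'-\mu\Psi_X$ does not change sign on $[0,1]$. The hypotheses are
\[
H_0:\ X\text{ is Poisson},\qquad H_1:\ X\in\Delta\text{ and $X$ is not Poisson}.
\]
Only the following property of $\Delta$ is required. Its proof borrows the integrating factor $e^{-\mu t}$ from \cite{DMPP}, but does not need their $L^1$ inequalities.

\begin{proposition}\label{prop:char}
Under $H_1$, $r_0\neq0$.
\end{proposition}
\begin{proof}
For $X\in\Delta$, the function $e^{-\mu t}\Psi_X(t)$ is monotone on $[0,1]$, with end values $P(X=0)$ and $e^{-\mu}$. If $r_0=0$ it is therefore constant, so that $\Psi_X(t)=e^{\mu(t-1)}$ and $X$ is Poisson.
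\end{proof}

\section{The test statistic as a sum of residuals}
Let $\overline X_n$ and $F_n$ be the mean and the empirical c.d.f.\ of independent copies $X_1,\ldots,X_n$ of $X$. For a fixed integer $k\ge0$, define
\[
V_n^{(k)}=\sqrt n\,\{f_k(\overline X_n)-F_n(k)\},\qquad
\sigma^2_{\mu,k}=f_k(\mu)\{1-f_k(\mu)\}-\mu\,\pi_k^2(\mu).
\]
The next statement contains Proposition 2 of \cite{DMPP}.

\begin{proposition}\label{prop:main}
{\rm(i)} If $X\in\Pi_\mu$, then $V_n^{(k)}$ has limit distribution $\mathcal N(0,\sigma^2_{\mu,k})$, and
\[
\sigma^2_{\mu,k}=\Var[\pi_k(\mu)X+I(X\le k)]>0.
\]
{\rm(ii)} If $r_k\ne0$, then $|V_n^{(k)}|\to\infty$ a.s., whether or not $\Var[X]$ is finite.
\end{proposition}
\begin{proof}
(i) With $\pi_{-1}=0$, summing $\pi_j'(\mu)=\frac{j-\mu}{\mu}\pi_j(\mu)=\pi_{j-1}(\mu)-\pi_j(\mu)$ over $j\le k$ gives
\begin{equation}\label{slope}
f_k'(\mu)=\frac{\Cov[X,I(X\le k)]}{\Var[X]}=-\pi_k(\mu).
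\end{equation}
Since also $f_k(\mu)=\E[I(X\le k)]$, the tangent $\ell(x)=f_k(\mu)-\pi_k(\mu)(x-\mu)$ is the least-squares line of $I(X\le k)$ on $X$. Let $g(x)=\ell(x)-I(x\le k)$. The residual $g(X)$ has mean zero and, by Pythagoras' theorem,
\[
\Var[\pi_k(\mu)X+I(X\le k)]=\Var[g(X)]=\Var[I(X\le k)]-\Var[\ell(X)]=\sigma^2_{\mu,k}.
\]
This is positive because $g(X)$ is unbounded. As $\ell$ is affine,
\begin{equation}\label{resid}
V_n^{(k)}=\frac1{\sqrt n}\sum_{i=1}^n g(X_i)+\sqrt n\,\{f_k(\overline X_n)-\ell(\overline X_n)\}.
\end{equation}
The last term tends to $0$ in probability, because $f_k(x)-\ell(x)=o(|x-\mu|)$ as $x\to\mu$ and $\sqrt n(\overline X_n-\mu)$ is bounded in probability. The Central Limit Theorem, applied to the first term, gives the claim.

(ii) By the Strong Law and the continuity of $f_k$, $V_n^{(k)}/\sqrt n\to-r_k$ a.s.
\end{proof}

\noindent The test is based on $Z_{n,k}=V_n^{(k)}/\widetilde\sigma_{n,k}$, where $\widetilde\sigma_{n,k}=\sigma_{\overline X_n,k}$. The denominator vanishes only when $\overline X_n=0$, in which case $Z_{n,k}$ is set to $0$.

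\begin{corollary}\label{cor:Z}
Under $H_0$, $Z_{n,k}$ has limit distribution $\mathcal N(0,1)$. If $r_k\neq0$, then $|Z_{n,k}|\to\infty$ a.s.
\end{corollary}
\begin{proof}
The function $\mu\mapsto\sigma_{\mu,k}$ is continuous and positive on $(0,\infty)$. Hence, whatever the distribution of $X$, $\widetilde\sigma_{n,k}\to\sigma_{\mu,k}>0$ a.s., and Proposition \ref{prop:main} applies.
\end{proof}

\section{The statistic with data-driven $k$}
The statistic recommended by \cite{DMPP} is $W_n=Z_{n,k_n^*}$, where
\[
k_n^*=\min\Big\{k\ge0:\ I(\overline X_n\ge1)\,\frac{\widetilde\sigma_{n,k}}{f_k^2(\overline X_n)\sqrt n}\le e\Big\}.
\]
Since $\widetilde\sigma_{n,k}\le1/2$ and $f_k(\overline X_n)\to1$ as $k\to\infty$, the minimum exists. The same bound shows that
\begin{equation}\label{kzero}
k_n^*=0\quad\text{whenever}\quad e^{2\overline X_n}\le\sqrt n.
\end{equation}

\begin{corollary}
Under $H_0$, $W_n$ has limit distribution $\mathcal N(0,1)$. Under $H_1$, $|W_n|\to\infty$ a.s.
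\end{corollary}
\begin{proof}
By \eqref{kzero} and the Strong Law, a.s.\ $W_n=Z_{n,0}$ for all large $n$. Now use Corollary \ref{cor:Z} with $k=0$ and, under $H_1$, Proposition \ref{prop:char}.
\end{proof}

\section{Behaviour under contiguous alternatives}
Let $X\in\Pi_\mu$, let $Y\ge0$ be a r.v.\ with finite mean, and fix $\lambda>0$. For $n\ge\lambda^2$, let $X_1^{(n)},\ldots,X_n^{(n)}$ be independent, each drawn from the distribution of $Y$ with probability $\lambda/\sqrt n$ and from $\Pi_\mu$ otherwise. Denote by $U_n^{(k)}$ the statistic $V_n^{(k)}$ computed on this sample, and compute $k_n^*$ on the same sample.

The proof below compares this sample with a Poisson one, a device used for $k=0$ by \cite{DBMPP}. Their second-moment estimates are replaced by the Strong Law.

\begin{proposition}\label{prop:local}
The statistic $U_n^{(k)}$ has limit distribution $\mathcal N(\tau_k,\sigma^2_{\mu,k})$, where
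\[
\tau_k=\lambda\E[g(Y)]=\lambda\big\{f_k(\mu)-P(Y\le k)-\pi_k(\mu)(\E[Y]-\mu)\big\}.
\]
Moreover $P(k_n^*=0)\to1$, so that $U_n^{(k_n^*)}$ has limit distribution $\mathcal N\big(\tau_0,e^{-2\mu}(e^\mu-1-\mu)\big)$.
\end{proposition}
\begin{proof}
Take copies $X_1,X_2,\ldots$ of $X$, copies $Y_1,Y_2,\ldots$ of $Y$ and a Binomial$(n,\lambda/\sqrt n)$ r.v.\ $M_n$, all independent. The statistics do not depend on the order of the observations, so the sample may be taken to be $Y_1,\ldots,Y_{M_n},X_{M_n+1},\ldots,X_n$. Then, for $h(x)=x-\mu$ and for $h=g$,
\[
\frac1{\sqrt n}\sum_{i=1}^n h(X_i^{(n)})=\frac1{\sqrt n}\sum_{i=1}^n h(X_i)+\frac1{\sqrt n}\sum_{i=1}^{M_n}\{h(Y_i)-h(X_i)\}.
\]
By Chebyshev's inequality $M_n/\sqrt n\to\lambda$ in probability. Since $\E[h(X)]=0$, the Strong Law shows that the last term tends in probability to $\lambda\E[h(Y)]$.

Identity \eqref{resid} holds for any sample. By the first choice of $h$, the sample mean is $\mu+O_P(n^{-1/2})$. Hence the last term of \eqref{resid} is again negligible and, by \eqref{kzero}, $P(k_n^*=0)\to1$. By the second choice, the first term of \eqref{resid} has limit distribution $\mathcal N(\tau_k,\sigma^2_{\mu,k})$.
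\end{proof}

\noindent Proposition 3 of \cite{DMPP} is the special case $\E[Y]=\mu$, $\E[Y^2]<\infty$.

\section{Discussion}
The original proof is already short, and the null limit is still obtained here from a first-order approximation and the Central Limit Theorem. The simplification lies in the steps that are no longer needed. The derivative of $f_k$ and the covariance of $X$ with $I(X\le k)$, previously computed apart and combined in a three-term variance, are the single sum \eqref{slope}. Divergence under a fixed alternative takes one line and involves no expansion. The class $\Delta$ enters only through the monotonicity of one function, and contiguous alternatives require no Central Limit Theorem for triangular arrays.

Removing these steps also strengthens the conclusions. No alternative is required to have a second moment, and divergence holds almost surely rather than in probability. The contaminating distribution may have any finite mean, the resulting shift being $\lambda$ times the mean of the residual $g$ under that distribution.

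\end{document}
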